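\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amsfonts, amssymb, mathtools}
\usepackage{times}
\usepackage{hyperref}

\title{\LARGE \bf
Bang--Bang Allocation of a Shared Vaccine Supply in \\ Metapopulation Epidemics with a Latent Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how a common vaccine supply should be divided over time among the groups of a metapopulation when costs are linear.
We use an age-of-infection model with time-independent contacts, in which an all-or-nothing vaccine is given regardless of infection status.
Suppose that newly infected people are not yet infectious, that no two groups have proportional infectivity profiles, and that the campaign ends before the horizon.
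Under positivity conditions on the data, we prove that every locally optimal control serves at most one group at an intermediate rate at almost every time, whatever the supply.
For piecewise affine supply, the control also has finitely many switches.
Without latency, every optimal control may have to split the supply evenly.
For doses given only to susceptibles, we prove the first conclusion in SEIR models with gravity-type contacts.
\end{abstract}

\section{Introduction}

During an outbreak, vaccines are produced more slowly than they are needed, and regions or age groups compete for the same doses.
An authority can serve several groups side by side, as proportional allocation does, or let them take turns.
In control terms, the first choice corresponds to a singular arc and the second to a bang--bang policy.

For one population with linear costs, the bang--bang form of optimal vaccination is classical~\cite{morton,behncke,hansen}.
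For several groups, the general results mostly concern timing.
Penn and Donnelly~\cite{penn} prove that more vaccination effort never does harm in a multi-group SIR model.
Almeida, Ducasse and Paparelli~\cite{almeida} reduce the problem to a static one when the whole stock can be used at once.
The work closest to ours is by Moschen and Aronna~\cite{moschen}.
For linear disease progression, local capacities and weekly shipments, they show that each region switches at most once between shipments, because its switching function is monotone.

Their argument applies where the cumulative supply is constant and no bound couples the rates.
Under continuous production or a joint capacity, the choice between two groups depends on the difference of two monotone functions.
This difference may vanish on an interval or change sign infinitely often, a behavior known as chattering~\cite{zelikin,ledzewicz}.
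Pontryagin's principle is used in~\cite{arghal} to narrow down the candidate policies under a joint capacity.
The computations in~\cite{magirou,holleran} mostly return policies that serve one group at a time, and singular policies are explicitly left unanalyzed in~\cite{magirou}.
We know of no theorem that excludes singular arcs or chattering for a shared supply on a general contact network.

We show that a latent period excludes both.
Say that a control {\it shares} at a given time if two groups are then vaccinated at rates strictly between zero and their capacities.
In our main model, contacts are time-independent, protection is all-or-nothing, and doses are given regardless of infection status.
We obtain the following results.
\begin{itemize}
    \item Assume latency, non-proportional infectivity profiles, a campaign that ends before the horizon, and positivity conditions on the data.
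    Then a local minimizer shares only on a null set of times, for every supply (Theorem~\ref{th:sharing}).
    No symmetry, assortativity or smallness is required.
    \item If the supply is also piecewise affine, every local minimizer is a step function, and the number of steps is bounded in terms of the data (Theorem~\ref{th:finite}).
    \item If nobody is infectious during the first $L$ days of infection, a schedule that is constant on periods of at most $L$ days can be replaced by a lottery over turns.
    In expectation, no group then has more cumulative infections at any time (Theorem~\ref{th:lottery}).
    \item When doses go only to susceptibles, as in~\cite{moschen}, sharing is excluded for SEIR models whose contact matrix satisfies a multiplicative triangle inequality, under similar positivity conditions (Theorem~\ref{th:targeted}).
    \item Without latency, there are two-group problems with a short horizon in which every minimizer shares (Theorem~\ref{th:converse}).
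\end{itemize}

The mechanism is the following.
Reordering doses within a short window changes how many people are infected in that window.
With latency, these people transmit almost nothing before the window closes, so the reordering acts like a linear change in the seeds of the later epidemic.
The cost is concave in those seeds, and hence one of two opposite reorderings improves on sharing.

Concavity of the equation for the cumulative force of infection is classical~\cite{diekmann}.
Here it enters through the decrease in time of the shadow price of an infection, a property found in~\cite[Lemma~1]{moschen} for the model of that paper.
Our variations belong to the tradition of second-order tests for singular arcs~\cite{goh,kelley} and for the number of switches~\cite{agrachev}.
The lottery borrows the idea of rounding along directions of concavity from~\cite{ageev}.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:conditions} derives an exact expansion of the cost.
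Section~\ref{sec:main} contains the structure theorems.
Section~\ref{sec:examples} treats examples with and without latency, and Section~\ref{sec:conclusion} lists open questions.

\noindent {\it Notation.}
We write $e_i$ for the $i$th basis vector, $A_{\cdot j}$ for the $j$th column of $A$, and $(A*g)(t)=\int_0^tA(t-\tau)g(\tau)\,d\tau$.
Vectors are multiplied componentwise, and a dot denotes their inner product.
The norm of $L^1(0,T)$ is $\|\cdot\|_1$, and $|E|$ is the measure of a set $E$.
For two controls $v,\tilde v$, the prefix $\delta$ denotes a difference, as in $\delta f=\tilde f-f$.
Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the data of the problem.

\section{General Epidemic Model Formulation}
\label{sec:model}

There are $K\ge2$ groups, observed on $[0,T]$.
Group $i$ has $n_i$ members, of whom $s_i^0>0$ are initially susceptible.
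It receives doses at rate $v_i(t)$, and we set
\[
V_i(t)\coloneqq\int_0^tv_i,\qquad U(t)\coloneqq\sum_{i=1}^Kv_i(t).
\]
As in~\cite{penn}, each dose goes to a randomly chosen unvaccinated member of the group.
A susceptible recipient is either fully protected or unaffected.
Let $a_i>0$ be the probability of protection multiplied by $s_i^0/n_i$.

The susceptibles $s_i$, the force of infection $f_i$ and the incidence $\iota_i$ obey the Kermack--McKendrick equations
\begin{equation}
\label{eq:system}
\begin{aligned}
s_i&=m_ie^{-\Lambda_i}, & m_i&=s_i^0-a_iV_i, & \Lambda_i(t)&=\textstyle\int_0^tf_i,\\
\iota_i&=s_if_i, & f&=f^0+A*\iota .
\end{aligned}
\end{equation}
Here $A_{ij}(\tau)\ge0$ is the force exerted on group $i$ by a member of group $j$ who was infected $\tau$ time units earlier.
The term $f_i^0>0$ comes from initial or imported cases.
Both $A$ and $f^0$ are of class $C^3$ on $[0,T]$.
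We put $q_i\coloneqq f_ie^{-\Lambda_i}$, so that $\iota=mq$.

The campaign takes place on $[0,T_0]$, where $0<T_0\le T$.
A measurable control $v$ is {\it admissible} if it vanishes after $T_0$ and
\begin{equation}
\label{eq:constraints}
\begin{aligned}
&0\le v_i(t)\le v_i^{\max}, && U(t)\le U^{\max},\\
&V_i(T)\le V_i^{\max}, && \textstyle\sum_iV_i(t)\le D(t).
\end{aligned}
\end{equation}
The bounds $v_i^{\max}$, $U^{\max}$, $V_i^{\max}$ are positive, and the cumulative supply $D\ge0$ is any non-decreasing function.
We suppose $a_iV_i^{\max}<s_i^0$, which holds if efficacy or uptake is incomplete.

The {\bf optimal control problem} is to minimize
\begin{equation}
\label{eq:cost}
J[v]\coloneqq c_v\sum_iV_i(T)+\sum_i\int_0^TB_i(T-t)\,\iota_i(t)\,dt
\end{equation}
over admissible controls.
Here $c_v\ge0$, and $B_i(\tau)\ge0$ is the cost that one infection has caused by age $\tau$.
Each $B_i$ is of class $C^3$, with $b_i\coloneqq B_i'\ge0$.
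Constant $B_i$ give a weighted count of infections.
A {\it local minimizer} is a control that is optimal among the admissible controls near it in $L^1$.

\begin{remark}
\label{rem:compartments}
The linear compartmental models of~\cite{moschen} have stage vectors with $\dot x^{(j)}=\iota_je_1+G_jx^{(j)}$, where $G_j$ is Metzler.
The force is $f_i=\sum_j\beta_{ij}\cdot x^{(j)}$ and the running cost is $\sum_jc^{(j)}\cdot x^{(j)}$, with non-negative coefficients.
Up to a constant in $J$, this corresponds to $B(0)=0$ and
\[
A_{ij}(\tau)=\beta_{ij}\cdot e^{G_j\tau}e_1,\qquad b_j(\tau)=c^{(j)}\cdot e^{G_j\tau}e_1 .
\]
Moreover, $f_i^0>0$ if $f_i(0)>0$.
System~\eqref{eq:system} gives their equation $\dot s_i=-s_if_i-u_is_i$, with $u_i=a_iv_i/m_i$.
The difference lies in the dose count, which is $u_is_i$ in~\cite{moschen}.
We return to that convention in Theorem~\ref{th:targeted}.
\end{remark}

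\begin{proposition}
\label{prop:wellposed}
For each admissible control, \eqref{eq:system} has a unique continuous solution.
It satisfies $c\le f_i,q_i,m_i,s_i\le C$, and $f,\iota$ are $C$-Lipschitz.
For two admissible controls and $w\coloneqq\delta V$,
\begin{equation}
\label{eq:lipschitz}
|\delta f(t)|+|\delta q(t)|\le C\int_0^t|w| .
\end{equation}
If $A(0)=0$ and $w=0$ on $[0,t_1]$, then for $t\ge t_1$
\begin{equation}
\label{eq:delay}
|\delta q(t)|\le C(t-t_1)\|w\|_1 .
\end{equation}
Finally, $J$ has a global minimizer.
\end{proposition}

\begin{proof}
Picard iteration gives a unique local solution $(f,\Lambda)$.
Given $\Lambda$, the function $f$ solves a linear Volterra equation with non-negative kernel, so $f\ge f^0$.
Also $\int\iota_i\le s_i^0\int q_i\le s_i^0$, which bounds $f$ from above and makes the solution global.
The Lipschitz bounds follow from $\dot f=\dot f^0+A(0)\iota+A'*\iota$.

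For two controls,
\begin{equation}
\label{eq:difference}
\delta f=A*\delta\iota,\qquad \delta\iota=m\,\delta q-aw\tilde q,
\end{equation}
and $|\delta q(t)|\le|\delta f(t)|+C\int_0^t|\delta f|$.
Gronwall's inequality gives~\eqref{eq:lipschitz}, and hence $\|\delta\iota\|_1\le C\|w\|_1$.
If $w=0$ on $[0,t_1]$, then $\delta\iota=0$ there, and the bound $|A(\tau)|\le C\tau$ yields~\eqref{eq:delay}.

The admissible functions $V$ form a nonempty compact set in the uniform norm, and $J$ is continuous on this set.
\end{proof}

\section{Necessary Conditions for Optimality}
\label{sec:conditions}

Fix an admissible control and let $\hat A(\tau)\coloneqq\int_0^\tau A$.
The shadow price $y_i(\tau)$ of an infection in group $i$ at time $\tau$ solves
\begin{multline}
\label{eq:adjoint}
y_i(\tau)=B_i(T-\tau)\\
+\sum_k\int_{[\tau,T]}\hat A_{ki}(t-\tau)e^{-\Lambda_k(t)}\,d\omega_k(t).
\end{multline}
Here $\omega_k$ is the measure with density $-\frac{d}{dt}(m_ky_k)$ and an atom of mass $m_k(T)y_k(T)$ at $T$.
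Thus, for every Lipschitz function $\chi$ with $\chi(0)=0$,
\begin{equation}
\label{eq:parts}
\int_0^Ty_km_k\dot\chi\,dt=\int_{[0,T]}\chi\,d\omega_k .
\end{equation}
We also set
\[
\mu_i\coloneqq a_iy_iq_i,\qquad \bar b_i(\tau)\coloneqq b_i(\tau)+\sum_kB_k(0)A_{ki}(\tau).
\]
The next lemma adapts the positivity argument of~\cite[Lemma~1]{moschen} to system~\eqref{eq:system}.

\begin{lemma}
\label{lemma:adjoint}
Equation~\eqref{eq:adjoint} has a $C^1$ solution such that $0\le y_i\le C$ and
\[
c\,\bar b_i(T-\tau)\le-\dot y_i(\tau)\le C .
\]
In particular, $d\omega_i\ge c\,\bar b_i(T-t)\,dt\ge0$.
If $A(0)=0$, then $\mu$ is of class $C^2$ and $\ddot\mu$ is $C$-Lipschitz.
\end{lemma}

\begin{proof}
With $g=-\dot y$, equation~\eqref{eq:adjoint} is equivalent to $y(\tau)=B(0)+\int_\tau^Tg$ together with
\begin{multline}
\label{eq:positive}
g_i(\tau)=b_i(T-\tau)+\sum_kA_{ki}(T-\tau)s_k(T)B_k(0)\\
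+\sum_k\int_\tau^TA_{ki}(t-\tau)e^{-\Lambda_k}(m_kg_k+a_kv_ky_k)\,dt .
\end{multline}
This is a linear Volterra system for $(y,g)$ with bounded non-negative kernel and forcing.
Its Neumann series converges uniformly and has non-negative terms, which gives the bounds on $y$ and $g$.
The density of $\omega_i$ is $m_ig_i+a_iv_iy_i\ge cg_i$.

If $A(0)=0$, differentiating~\eqref{eq:positive} produces no boundary term, so $\dot g$ is bounded and $C$-Lipschitz.
The same holds for $\ddot f=\ddot f^0+A'(0)\iota+A''*\iota$, and hence for $\ddot\mu$.
\end{proof}

\begin{proposition}[Exact expansion]
\label{prop:expansion}
Let $v,\tilde v$ be admissible, $w=\delta V$ and $h=\delta\Lambda$.
With $y,\omega,\mu$ computed along $v$,
\begin{equation}
\label{eq:expansion}
\begin{aligned}
\delta J={}&c_v\sum_iw_i(T)-\int_0^T\mu\cdot w\,dt\\
&-\sum_k\int_{[0,T]}e^{-\Lambda_k}\bigl(e^{-h_k}-1+h_k\bigr)\,d\omega_k\\
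&-\sum_i\int_0^Ta_iy_iw_i\,\delta q_i\,dt .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Multiply~\eqref{eq:adjoint} by $\delta\iota_i(\tau)$, sum over $i$ and integrate.
Since $h=\hat A*\delta\iota$, Fubini's theorem gives
\[
\int_0^Ty\cdot\delta\iota=\delta J-c_v\sum_iw_i(T)+\sum_k\int e^{-\Lambda_k}h_k\,d\omega_k .
\]
On the left, substitute $\delta\iota=m\,\delta q-awq-aw\,\delta q$.
We have $\delta q_k=\dot\chi_k$ for
\begin{equation}
\label{eq:chi}
\chi_k\coloneqq e^{-\Lambda_k}-e^{-\tilde\Lambda_k}=e^{-\Lambda_k}(1-e^{-h_k}).
\end{equation}
Applying~\eqref{eq:parts} to $\chi_k$ gives~\eqref{eq:expansion}.
\end{proof}

The second line of~\eqref{eq:expansion} is non-positive by Lemma~\ref{lemma:adjoint}.
The last two lines are $O(\|w\|_1^2)$ by~\eqref{eq:lipschitz}.
With $p_i(t)\coloneqq\int_t^T\mu_i$, the marginal benefit of a dose, we obtain
\begin{equation}
\label{eq:first}
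\delta J=\sum_i\int_0^T(c_v-p_i)\,\delta v_i\,dt+O(\|w\|_1^2).
\end{equation}

An {\it exchange} between groups $i\ne j$ is a variation
\[
\tilde v=v+\dot\theta\,(e_i-e_j),
\]
where $\theta$ is Lipschitz and vanishes outside $(0,T_0)$.
It preserves $U(\cdot)$ and $V(T)$, so it is admissible whenever $\tilde v_i$ and $\tilde v_j$ respect their individual rate bounds.
For an exchange, the first line of~\eqref{eq:expansion} equals $-\int\phi_{ij}\dot\theta$, where $\phi_{ij}\coloneqq p_i-p_j$ is the {\it switching function} of the pair.

\section{Main Results}
\label{sec:main}

We now give conditions under which the second line of~\eqref{eq:expansion} dominates the third for short exchanges.

\begin{assumption}
\label{as:main}
There is $T_1\in(T_0,T)$ such that the following hold.
\begin{enumerate}
    \item[(a)] {\it Latency:} $A(0)=0$.
    \item[(b)] {\it Distinct groups:} for $i\ne j$, there is no $r>0$ such that $A_{\cdot i}=rA_{\cdot j}$ on $[0,T_1-T_0]$.
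    \item[(c)] {\it Nontrivial cost:} $\bar b_i>0$ on $[T-T_1,T]$ for every $i$.
\end{enumerate}
\end{assumption}

\begin{remark}
\label{rem:assumption}
In the models of Remark~\ref{rem:compartments}, item (a) says that the first stage is not infectious.
The functions $A_{ij}$ and $b_j$ are then analytic, and each is either zero or positive on $(0,\infty)$.
Hence (b) and (c) hold for all $T_0<T_1<T$ if no two columns of $A$ are positively proportional and no $b_j$ vanishes identically.
Some condition like (b) is needed, since doses can be divided arbitrarily between two halves of one homogeneous group.

If $c_v>0$ in these models, one may also take $T_0=T$.
Indeed, $p_i(t)\le C(T-t)$, so by~\eqref{eq:first} every local minimizer vanishes for $t>T-c_v/C$.
It is therefore a local minimizer of a problem with $T_0<T$.
\end{remark}

\begin{lemma}[Exchange inequality]
\label{lemma:exchange}
Under Assumption~\ref{as:main}, there are $\ell_0,\kappa>0$, depending only on the data, with the following property.
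Let $v$ and $\tilde v=v+\dot\theta(e_i-e_j)$ be admissible.
Suppose that $\theta$ does not change sign and vanishes outside an interval $(t_1,t_1+\ell)\subseteq(0,T_0)$ with $\ell\le\ell_0$.
Then
\[
\delta J\le-\int_0^T\phi_{ij}\dot\theta\,dt-\kappa\|\theta\|_1^2 .
\]
\end{lemma}

\vspace{4pt}

\begin{proof}
Let $\|\cdot\|$ be the norm of $L^1(0,T_1)$.
By~\eqref{eq:delay}, the third line of~\eqref{eq:expansion} is at most $C\ell\|\theta\|_1^2$.
Since $h$ is bounded, $e^{-h_k}-1+h_k\ge ch_k^2$.
By item (c) and Lemma~\ref{lemma:adjoint}, $d\omega_k\ge c\,dt$ on $[0,T_1]$.
The second line is therefore at most $-c\|h\|^2$.
It suffices to prove that $\|h\|\ge c\|\theta\|_1$ for small $\ell$.

By~\eqref{eq:difference} and~\eqref{eq:chi},
\[
\hat A*(aw\tilde q)=-h+A*\Bigl(m\chi+\int_0^{\cdot}av\chi\Bigr).
\]
Since $|\chi_k|\le|h_k|$, it follows that $\|\hat A*(aw\tilde q)\|\le C\|h\|$.

Extend $\hat A$ by zero to negative arguments, which keeps it Lipschitz.
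Put $r_k=a_k\int\theta\tilde q_k$.
For $0\le\tau\le T_1-T_0$,
\begin{multline*}
\bigl(\hat A*(aw\tilde q)\bigr)(t_1+\tau)\\
=r_i\hat A_{\cdot i}(\tau)-r_j\hat A_{\cdot j}(\tau)+O(\ell\|\theta\|_1).
\end{multline*}
The numbers $r_i,r_j$ have the same sign, and $|r_i|,|r_j|\in[c\|\theta\|_1,C\|\theta\|_1]$.
By item (b), the continuous function
\[
(r,r')\longmapsto\int_0^{T_1-T_0}\bigl|r\hat A_{\cdot i}-r'\hat A_{\cdot j}\bigr|\,d\tau
\]
has a positive minimum on $[c,C]^2$.
Hence $\|h\|\ge(c-C\ell)\|\theta\|_1$, and a small $\ell_0$ completes the proof.
\end{proof}

\begin{theorem}[No sharing]
\label{th:sharing}
Under Assumption~\ref{as:main}, let $v$ be a local minimizer.
Then, for a.e.\ $t$, at most one group satisfies
\[
0<v_i(t)<v_i^{\max}.
\]
In particular, if $U^{\max}\le\min_iv_i^{\max}$, at most one group is being vaccinated at a.e.\ time.
\end{theorem}

\begin{proof}
Otherwise, there are $i\ne j$, $\rho>0$ and a set $E\subseteq[0,T_0]$ of positive measure on which $v_i$ and $v_j$ are at distance at least $\rho$ from their bounds.
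We may assume that $E$ has diameter at most $\ell_0$.
Cut it into a left part $E_1$ and a right part $E_2$ of equal measure, and let
\[
\theta(t)=\int_0^t(\one_{E_1}-\one_{E_2})\ge0 .
\]
For $0<\varepsilon\le\rho$, both controls $v^\pm=v\pm\varepsilon\dot\theta(e_i-e_j)$ are admissible.
Lemma~\ref{lemma:exchange} gives
\[
J[v^+]+J[v^-]-2J[v]\le-2\kappa\varepsilon^2\|\theta\|_1^2<0,
\]
which contradicts local minimality for small $\varepsilon$.
For the last claim, two positive rates would both be smaller than $U^{\max}$.
\end{proof}

A rate vector without sharing is a {\it priority rule}: the groups can be ranked so that each receives vaccine only if all those above it are at capacity.
Theorem~\ref{th:sharing} still allows the ranking to change infinitely often.
We exclude this by comparing two orders of magnitude.
Four switches between the same two groups within a time $\ell$ force the slope of their switching function to be $O(\ell^3)$, while the gain in Lemma~\ref{lemma:exchange} is of order $\ell^2$.

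\begin{theorem}[Optimal vaccination structure]
\label{th:finite}
Let Assumption~\ref{as:main} hold, and let $D$ be piecewise affine with $n_D$ pieces and possibly with jumps.
There is $\ell_1>0$, depending only on the data, such that every local minimizer agrees a.e.\ on $[0,T_0]$ with a step function having at most
\[
2K^2\bigl((2K+5)\,n_D+T_0/\ell_1\bigr)
\]
steps.
Its values are priority rules from a finite set that depends only on the capacities and the slopes of $D$.
\end{theorem}

\begin{proof}
Let $v$ be a local minimizer.

{\it Step 1: the total rate.}
Let $Q\subseteq(0,T_0)$ be an open interval on which $D$ is affine.
Let $Z=D-\sum_iV_i$ be the stock, and let $Q'$ be a component of $\{t\in Q:Z(t)>0\}$.
We claim that for no group $i$ are there sets $E_1,E_2\subseteq Q'$ of positive measure, with $E_1$ to the left of $E_2$, such that
\begin{equation}
\label{eq:forbidden}
\begin{gathered}
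v_i<v_i^{\max}\ \text{ and }\ U<U^{\max}\ \text{ on }E_1,\\
v_i>0\ \text{ on }E_2 .
\end{gathered}
\end{equation}
If there were, we could shrink them so that they have equal measure, lie in a compact part of $Q'$, and satisfy~\eqref{eq:forbidden} with a uniform margin.
Then $v+\varepsilon(\one_{E_1}-\one_{E_2})e_i$ is admissible for small $\varepsilon>0$.
By Lemma~\ref{lemma:adjoint} and item (c), $\mu_i>0$ on $[0,T_0]$, so $p_i$ is strictly decreasing there.
The variation thus lowers the cost by~\eqref{eq:first}, which proves the claim.

Let $t^*$ be the essential infimum of $\{t\in Q':U(t)<U^{\max}\}$, or $\sup Q'$ if this set is null.
We show that $U<U^{\max}$ a.e.\ in $Q'$ after $t^*$.
Otherwise, a set $E_1$ of positive measure with $U<U^{\max}$ precedes a set $E_2$ of positive measure on which $U=U^{\max}$ and $\mathcal I=\{i:v_i>0\}$ is constant.
The claim gives $U\ge\sum_{i\in\mathcal I}v_i^{\max}\ge U^{\max}$ a.e.\ on $E_1$, which is absurd.

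By the claim again, after $t^*$ each $v_i$ equals $v_i^{\max}$ up to some time and zero afterwards.
Hence $U$ is a non-increasing step function on $Q'$ with at most $K+2$ steps, and $Z$ is convex on $Q'$.
A positive convex function cannot vanish at both ends, so $Q'$ has an endpoint in common with $Q$.
There are thus at most two components.
The rest of $Q$ is an interval, possibly empty, on which $Z=0$ and $U=\dot D$ a.e.

Consequently, $[0,T_0]$ splits into at most $(2K+5)n_D$ intervals on which $U$ is constant.
Each constant is $U^{\max}$, a slope of $D$, or a sum of capacities.
By Theorem~\ref{th:sharing}, all the rates $v_i(t)$ then belong a.e.\ to a finite set $\Gamma$ determined by these numbers.
We include $0$ and every $v_k^{\max}$ in $\Gamma$, and let $\rho$ be the least distance between two of its points.

{\it Step 2: a threshold for each pair.}
Define
\[
F_{ij}\coloneqq\{t\in[0,T_0]:v_i(t)\le v_i^{\max}-\rho,\ v_j(t)\ge\rho\}.
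\]
If $E_1\subseteq F_{ij}$ and $E_2\subseteq F_{ji}$ have equal measure, the exchange with $\dot\theta=\varepsilon(\one_{E_1}-\one_{E_2})$ is admissible for $0<\varepsilon\le\rho$.
By~\eqref{eq:first}, $\int_{E_1}\phi_{ij}\le\int_{E_2}\phi_{ij}$.
Hence there is a number $\nu_{ij}$ such that
\begin{equation}
\label{eq:threshold}
\phi_{ij}\le\nu_{ij}\ \text{a.e.\ on }F_{ij},\qquad\phi_{ij}\ge\nu_{ij}\ \text{a.e.\ on }F_{ji}.
\end{equation}
By Lemma~\ref{lemma:adjoint}, each $\phi_{ij}'''$ is Lipschitz with a constant $M>0$ that depends only on the data.
Set
\[
\lambda\coloneqq\frac1{4K^2},\qquad\ell_1\coloneqq\min\Bigl\{\ell_0,\frac{\kappa\rho\lambda}{16M}\Bigr\}.
\]

{\it Step 3: locating switches.}
Call $t$ {\it regular} if it is a density point of the set where $v$ equals $v(t)$.
Almost every time is regular.
Consider an interval of length at most $\ell_1$ on which $U$ is constant.
Suppose that it contains regular times $\tau_0<\dots<\tau_N$, with $N=2K^2$ and $v(\tau_{n-1})\ne v(\tau_n)$ for every $n$.

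Let $\varepsilon>0$ be small.
The fraction of $[t,t+\varepsilon]$ on which $v=v(\tau_{n-1})$ exceeds $1/2$ for $t=\tau_{n-1}$ and is below $1/2$ for $t=\tau_n-\varepsilon$.
By continuity, it equals $1/2$ on some window $W_n\subseteq[\tau_{n-1},\tau_n]$ of length $\varepsilon$.
The pairs $(t,t')\in W_n^2$ with $v(t)\ne v(t')$ therefore have measure at least $\varepsilon^2/4$.

For almost every such pair, the two vectors have the same sum and have coordinates in $\Gamma$.
So there are $i,j$ with $v_i(t)\le v_i(t')-\rho$ and $v_j(t)\ge v_j(t')+\rho$, which gives $(t,t')\in F_{ij}\times F_{ji}$.
Hence, for some $i\ne j$, the product of $|F_{ij}\cap W_n|$ and $|F_{ji}\cap W_n|$ is at least $\lambda\varepsilon^2$.
Each factor is at most $\varepsilon$, so
\begin{equation}
\label{eq:room}
|F_{ij}\cap W_n|\ge\lambda\varepsilon,\qquad|F_{ji}\cap W_n|\ge\lambda\varepsilon .
\end{equation}
Since $N>3\binom K2$, four windows satisfy~\eqref{eq:room} with the same pair $\{i,j\}$.

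{\it Step 4: an improving exchange.}
The convex hull of these four windows has a length $\ell\in[4\varepsilon,\ell_1]$.
By~\eqref{eq:threshold} and~\eqref{eq:room}, $\phi_{ij}-\nu_{ij}$ has a zero in the interior of each window.
By Rolle's theorem, each of its first three derivatives has a zero in the hull.
Thus $|\phi_{ij}'|\le M\ell^3$ on the hull, and $|\phi_{ij}-\nu_{ij}|\le M\ell^3\varepsilon$ on the four windows.

Choose $E_1\subseteq F_{ij}$ in the first window and $E_2\subseteq F_{ji}$ in the last, each of measure $\lambda\varepsilon$.
The exchange with $\dot\theta=\rho(\one_{E_1}-\one_{E_2})$ is admissible.
We have $\theta\ge0$, and $\theta=r\coloneqq\rho\lambda\varepsilon$ between the two windows, so $\|\theta\|_1\ge r\ell/2$.
Since $\int\dot\theta=0$, Lemma~\ref{lemma:exchange} gives
\[
\delta J\le2rM\ell^3\varepsilon-\frac{\kappa r^2\ell^2}4
=r\ell^2\varepsilon\Bigl(2M\ell-\frac{\kappa\rho\lambda}4\Bigr)<0 .
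\]
The variation is $O(\varepsilon)$ in $L^1$, contradicting local minimality.

Along the regular times of our interval, $v$ therefore changes value fewer than $2K^2$ times.
It agrees a.e.\ there with a step function having at most $2K^2$ steps.
Cutting the intervals of Step~1 into pieces of length at most $\ell_1$ gives the stated bound.
\end{proof}

Theorem~\ref{th:finite} covers weekly shipments, steady production and their combinations.
The control problem reduces to finitely many sequences of priority rules, with the switching times as the only continuous variables.

\begin{remark}
The proof of Theorem~\ref{th:sharing} uses only exchanges.
It remains valid under any further costs or constraints that depend only on $U(\cdot)$ and $V(T)$, such as economies of scale in the total rate or final regional quotas.
Both theorems also hold for the expected cost over finitely many scenarios that satisfy Assumption~\ref{as:main} and have the same constraints.
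Indeed, \eqref{eq:first}, Lemma~\ref{lemma:exchange} and the properties of $\mu$ are preserved by averaging.
\end{remark}

If the latent period has a positive lower bound, sharing can be removed without knowing anything else about the epidemic.
Let $0=t_0<\dots<t_N=T_0$, and let $v$ be admissible and constant on each period $[t_{n-1},t_n)$.
Its value in a period is a convex combination of vertices of
\[
\Bigl\{x\in\R^K:0\le x_i\le v_i^{\max},\ \sum_ix_i=U\Bigr\},
\]
and these vertices are priority rules.
Run them one after another, for times proportional to their weights.
Then shift this schedule cyclically within the period by a uniformly distributed amount, independently in each period.
We call the resulting random control $\tilde v$ the {\it lottery}.
Every realization is admissible, never shares, and gives each group the same number of doses per period as $v$.

\begin{theorem}[Taking turns by lottery]
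\label{th:lottery}
Suppose that $A=0$ on $[0,L]$ and that every period has length at most $L$.
Items (b) and (c) of Assumption~\ref{as:main} are not required.
Then $\mathbb E\,J[\tilde v]\le J[v]$ and, for every group $i$ and every $t\in[0,T]$,
\[
\mathbb E\int_0^t\tilde\iota_i\le\int_0^t\iota_i .
\]
\end{theorem}

\vspace{4pt}

\begin{proof}
Let $v^{(n)}$ equal $\tilde v$ on the first $n$ periods and $v$ afterwards.
Apply~\eqref{eq:expansion} to the change from $v^{(n-1)}$ to $v^{(n)}$.
The function $w$ vanishes outside $[t_{n-1},t_n]$ and is independent of $v^{(n-1)}$, hence of $\mu$.
Its mean is zero because the shift is uniform.

Since $\delta\iota=0$ before $t_{n-1}$ and $A=0$ on $[0,L]$, we have $\delta f=\delta q=0$ on $[0,t_n]$.
So the third line of~\eqref{eq:expansion} vanishes, the second is non-positive, and the first has mean zero.
Summing over $n$ gives $\mathbb E\,J[\tilde v]\le J[v]$.
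For the second claim, restrict all controls to $[0,t]$ and repeat the argument with horizon $t$, $c_v=0$ and $B\equiv e_i$.
\end{proof}

We finally consider the {\it susceptible-only model}, in which doses are counted as in~\cite{moschen}:
\begin{equation}
\label{eq:targeted}
\dot s_i=-s_if_i-v_i,\qquad\iota=sf,\qquad f=f^0+A*\iota .
\end{equation}
Here $s(0)=s^0$.
Admissible controls must also keep $s_i(T)>0$, and the condition $a_iV_i^{\max}<s_i^0$ is dropped.

For SEIR progression, exposed members of group $j$ become infectious at rate $\sigma_j>0$ and are then removed at rate $\gamma_j>0$.
The force is $f_i=\sum_j\beta_{ij}I_j$, where $I_j$ counts the infectious and $\beta_{ij}\ge0$.
Thus
\begin{equation}
\label{eq:seir}
A_{ij}(\tau)=\beta_{ij}\sigma_j\int_0^\tau e^{-\sigma_ju-\gamma_j(\tau-u)}\,du .
\end{equation}

\begin{theorem}[Doses given only to susceptibles]
\label{th:targeted}
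Consider~\eqref{eq:targeted} with SEIR progression and any $T_0\le T$.
Suppose that $I_i(0)>0$ and $\bar b_i>0$ on $(0,T]$ for every $i$, and that
\begin{equation}
\label{eq:triangle}
\beta_{ij}\beta_{jk}\le\beta_{jj}\beta_{ik}\quad\text{for all }i\ne j\text{ and all }k,
\end{equation}
with strict inequality for $k=i$.
Then, for any supply $D$, every local minimizer satisfies the conclusion of Theorem~\ref{th:sharing}.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Examples}
\label{sec:examples}

{\it SEIR networks.}
Take the kernel~\eqref{eq:seir} with any invertible matrix $\beta\ge0$, and let $T_0<T$.
Assumption~\ref{as:main} holds if the health cost is a count of infections with positive weights, or $\sum_i\int c_iI_i\,dt$ with $c_i>0$.
Suppose that proportional allocation in~\eqref{eq:system} keeps two regions strictly between zero and capacity on an interval.
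By Theorem~\ref{th:sharing}, it is then not even locally optimal, however short the mean latent period.

{\it Gravity contacts.}
Condition~\eqref{eq:triangle} holds for $\beta_{ij}=\alpha_i\alpha_j'e^{-\operatorname{dist}(i,j)}$, with positive weights and any metric on the groups.
This includes power laws $(1+\operatorname{dist})^{-r}$ with $r>0$, because $r\log(1+\operatorname{dist})$ is again a metric.
For two groups, the condition reduces to $\det\beta>0$.
For these SEIR models, Theorem~\ref{th:targeted} applies to the problem of~\cite{moschen}, including the intervals around the shipment dates that its theorems leave out.

{\it No latency.}
The next result applies to SIR models, and to every progression in Remark~\ref{rem:compartments} with an infectious first stage and a nonzero cost.

\begin{theorem}[Latency is needed]
\label{th:converse}
Consider two identical groups without mutual contacts, in either~\eqref{eq:system} or~\eqref{eq:targeted}.
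Suppose that their common scalar kernel has $A(0)>0$, that $B(0)=0$, and that $b$ is analytic and not identically zero.
There is $T^*>0$ such that, for $0<T_0\le T\le T^*$, global minimizers exist and all satisfy $v_1=v_2$ a.e.
If moreover $U^{\max}\le v_1^{\max}$, $D(0)>0$ and $c_v$ is small enough, every global minimizer shares on a set of positive measure.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

For small $T$ and $T_0<T$, these problems satisfy items (b) and (c) of Assumption~\ref{as:main}.
Item (a) therefore cannot be removed from Theorem~\ref{th:sharing}.

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{as:main}, an optimal allocation in model~\eqref{eq:system} follows a priority rule at almost every time.
With piecewise affine supply, it has finitely many phases.
Theorem~\ref{th:converse} shows that SIR models can behave in the opposite way, so omitting the exposed class can change the form of the optimal policy.

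These results describe the structure of minimizers and do not show that the loss from sharing is large.
The constant $\ell_1$ is not explicit and may be very small at low prevalence, so a practical bound on the number of phases remains to be found.
We also leave open whether chattering can occur in the setting of Theorem~\ref{th:targeted}, and what happens with leaky vaccines or time-dependent contacts.

\section*{APPENDIX}

\section*{Auxiliary Results and Remaining Proofs}

We first derive the counterpart of Section~\ref{sec:conditions} for~\eqref{eq:targeted}.
Along an admissible control, let $(y,p)$ solve the linear Volterra system
\begin{equation}
\label{eq:adjoint2}
\begin{aligned}
y_i(\tau)&=B_i(T-\tau)+\sum_k\int_\tau^TA_{ki}(t-\tau)s_kz_k\,dt,\\
p_i(\tau)&=\int_\tau^Tf_iz_i\,dt,\qquad z\coloneqq y-p .
\end{aligned}
\end{equation}
Put $g=-\dot y$, so that $-\dot z=g-fz$ and $z(T)=B(0)$.
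For compartmental models, the signs in the next lemma are those of~\cite[Lemma~1]{moschen}.

\begin{lemma}
\label{lemma:targeted}
We have $0\le z\le y$ and $g_i(\tau)\ge b_i(T-\tau)$.
If $\bar b_i>0$ on $(0,T]$, then $z_i>0$ on $[0,T)$.
For any other admissible control,
\begin{equation}
\label{eq:expansion2}
\delta J=\sum_i\int_0^T\bigl((c_v-p_i)\,\delta v_i+z_i\,\delta s_i\,\delta f_i\bigr)\,dt .
\end{equation}
\end{lemma}

\vspace{4pt}

\begin{proof}
We have $-\frac d{dt}(sz)=sg+vz$.
Substituting $t=\tau+u$ in~\eqref{eq:adjoint2} and differentiating gives
\begin{multline*}
g_i(\tau)=b_i(T-\tau)+\sum_kA_{ki}(T-\tau)s_k(T)B_k(0)\\
+\sum_k\int_\tau^TA_{ki}(t-\tau)(s_kg_k+v_kz_k)\,dt .
\end{multline*}
In addition,
\[
e^{-\Lambda_i(\tau)}z_i(\tau)=e^{-\Lambda_i(T)}B_i(0)+\int_\tau^Te^{-\Lambda_i}g_i\,dt .
\]
This system for $(z,g)$ has non-negative kernel and forcing, which yields the sign claims.

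Multiplying the first equation of~\eqref{eq:adjoint2} by $\delta\iota$ shows that the health cost changes by $\int(y\cdot\delta\iota-sz\cdot\delta f)$.
Since $\delta\iota=-\delta\dot s-\delta v$, integration by parts gives
\[
\int p\cdot\delta\iota=-\int(fz\cdot\delta s+p\cdot\delta v).
\]
Now use $y=z+p$ and $\delta\iota=f\,\delta s+s\,\delta f+\delta s\,\delta f$.
\end{proof}

We now prove Theorem~\ref{th:targeted}. In this proof, constants may depend on the minimizer.

\begin{proof}
Suppose that $v_i$ and $v_j$ stay uniformly away from their bounds on a set $E$ of positive measure.
Every exchange with $\dot\theta=0$ outside $E$ is admissible with both signs, after multiplication by a small number.
By~\eqref{eq:expansion2}, $p_i-p_j$ is constant a.e.\ on $E$.
After removing a null set, it is constant on $E$, and every point of $E$ is a density point.
Differentiating gives
\begin{equation}
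\label{eq:tie}
f_iz_i=f_jz_j>0\quad\text{on }E .
\end{equation}

Put $d=e_i-e_j$ and $w=\theta d$.
Let $X$ and $Y$ be the linearized variations of $\int_0^t\iota$ and $f$.
The linearized variation of $s$ is $-w-X$.
Since $A(0)=0$,
\[
\dot X=-f(w+X)+sY,\qquad Y=A'*X,\qquad X(0)=0 .
\]
Local minimality and~\eqref{eq:expansion2} imply
\[
\mathcal Q(\theta)\coloneqq-\sum_k\int_0^Tz_k(w_k+X_k)Y_k\,dt\ge0 .
\]
Since $|X|+|Y|\le C\|\theta\|_1$, the form $\mathcal Q$ is continuous on $L^1$.
The inequality thus extends to step functions $\theta$ that vanish near $0$ and $T$ and jump only at points of $E$.

Fix $t_1\in E$, and choose $t_1<t_2<t_3$ in $E$ with $\ell=t_3-t_1$ small.
Let $\eta$ be the piecewise affine hat function on $[t_1,t_3]$ with $\eta(t_2)=1$.
Take $\theta=\dot\eta$, so that $\|\theta\|_1=2$.
Then $X$ and $Y$ vanish before $t_1$.
On $[t_1,t_3]$, using $A_{kl}'(0)=\beta_{kl}\sigma_l$,
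\begin{align*}
X_k(t)&=-f_k(t_1)d_k\,\eta(t)+O(\ell),\\
Y_k(t)&=-\sum_l\beta_{kl}\sigma_lf_l(t_1)d_l\int_{t_1}^t\eta+O(\ell^2).
\end{align*}
In particular, $X(t_3)$ and $\int_{t_1}^{t_3}|X|$ are $O(\ell)$.
By Gronwall's inequality, $X$ and $Y$ are $O(\ell)$ after $t_3$.
Hence $\int_0^Tz_kX_kY_k=O(\ell^2)$, and integration by parts gives
\[
\mathcal Q(\theta)=-\alpha\int\eta^2+O(\ell^2)=-\frac{\alpha\ell}3+O(\ell^2),
\]
where $\alpha=\sum_{k,l}z_kd_k\beta_{kl}\sigma_lf_ld_l$, evaluated at $t_1$.
By~\eqref{eq:tie},
\[
\alpha=z_i\sigma_j(\beta_{jj}f_i-\beta_{ij}f_j)+z_j\sigma_i(\beta_{ii}f_j-\beta_{ji}f_i).
\]
Since every $I_k$ is positive, \eqref{eq:triangle} gives
\[
\beta_{jj}f_i-\beta_{ij}f_j=\sum_k(\beta_{jj}\beta_{ik}-\beta_{ij}\beta_{jk})I_k>0,
\]
and likewise with $i$ and $j$ interchanged.
So $\alpha>0$ and $\mathcal Q(\theta)<0$ for small $\ell$, a contradiction.
\end{proof}

It remains to prove Theorem~\ref{th:converse}. The constants below are uniform for small $T$.

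\begin{proof}
For small $T$, the rate bounds keep $s\ge s^0/2$ in both models.
The admissible set is then convex, and minimizers exist as in Proposition~\ref{prop:wellposed}.

Consider one group and two controls for it.
Let $R$ be the part of~\eqref{eq:expansion} or~\eqref{eq:expansion2} that is not linear in $w$.
We show that $R>0$ unless $w=0$.
Write $\langle\xi\rangle(t)=|\xi(t)|+\int_0^t|\xi|$.

The equation $\delta\dot f=A(0)\delta\iota+A'*\delta\iota$ has a $C^1$ resolvent kernel.
Solving it and integrating by parts, with $\delta f(0)=0$, gives
\begin{equation}
\label{eq:inverse}
\delta\iota=\delta\dot f/A(0)+O(\langle\delta f\rangle).
\end{equation}

In model~\eqref{eq:targeted}, put $\xi=\delta f$, $\pi=z$ and $\zeta=1/(A(0)\tilde f)$.
From $\delta\iota=\tilde f\,\delta s+s\,\delta f$ and~\eqref{eq:inverse}, we get $\delta s=\zeta\dot\xi+O(\langle\xi\rangle)$.

In model~\eqref{eq:system}, put $\xi=\delta q$, $\pi=y$ and $\zeta=e^{\tilde\Lambda}/(A(0)\tilde q)$.
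Here $\chi=\int_0^t\xi$ and $\delta f=e^{\tilde\Lambda}(\xi+f\chi)$.
Equations~\eqref{eq:difference} and~\eqref{eq:inverse} give $-aw=\zeta\dot\xi+O(\langle\xi\rangle)$.
By~\eqref{eq:parts}, the absolute value of the second line of~\eqref{eq:expansion} is at most
\[
C\int\chi^2\,d\omega=2C\int ym\chi\xi\,dt=O\Bigl(\int\pi\langle\xi\rangle^2dt\Bigr).
\]

In both models, therefore,
\[
R=\int_0^T\pi\zeta\,\xi\dot\xi\,dt+O\Bigl(\int_0^T\pi\langle\xi\rangle^2dt\Bigr).
\]
Here $c\le\zeta\le C$, $|\dot\zeta|\le C$, $\xi(0)=\pi(T)=0$, and $-\dot\pi(t)\ge b(T-t)-C\pi(t)$.

The adjoint equation gives $y(t)\le B(T-t)+CTy(t)$.
For~\eqref{eq:adjoint}, this follows from $\omega([t,T])=m(t)y(t)$.
For~\eqref{eq:adjoint2}, it holds because $z\le y$ and $y$ is non-increasing.
Thus $0\le\pi(t)\le2B(T-t)$ for small $T$.
Since $B(T-t)$ is non-increasing in $t$, the Cauchy--Schwarz inequality gives
\[
\int_0^TB(T-t)\langle\xi\rangle^2dt\le C\int_0^TB(T-t)\,\xi^2dt .
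\]
Integrating the main term of $R$ by parts, we obtain
\[
R\ge\int_0^T\bigl(c\,b(T-t)-C\,B(T-t)\bigr)\xi^2\,dt .
\]
By analyticity, $b(\tau)>0$ for small $\tau>0$, and $B(\tau)/b(\tau)\to0$ as $\tau\downarrow0$.
So, for small $T$, we have $R>0$ unless $\xi=0$.
If $\xi=0$, then $\delta f=\delta\iota=0$, and hence $w=0$.

Now compare an admissible pair $(v_1,v_2)$ with the admissible pair $(\bar v,\bar v)$, where $\bar v=(v_1+v_2)/2$.
Expand the cost of each group around $\bar v$.
The linear terms cancel, and the remainders are positive unless $v_1=v_2$.
This proves the first claim.

Along the zero control, $p(0)>0$.
If $c_v<p(0)$ and $D(0)>0$, a small early dose lowers the cost, so no minimizer is zero.
Wherever a minimizer is positive, $0<v_1=v_2\le U^{\max}/2<v_1^{\max}$.
\end{proof}

\end{document}
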